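# A Short Proof of the Iteration Bounds for Feasibility Problems with Infinitely Many Sets

Claude

*Autonomous unpublished manuscript*

**Abstract:** We reprove the three main theorems of Zaslavski (*Axioms* 2023, 12, 273). They concern closed subsets of a metric space that have a common point, and retractions onto these sets that satisfy one of three uniform descent assumptions. Each step applies a retraction whose displacement is maximal up to an error tending to zero. For starting points in a given ball, the theorems bound uniformly the number of iterates that are not approximate solutions. Our proofs use no sums or limits: the distance to a solution, rescaled and rounded down, gives a nonnegative integer that drops at every long step. The first theorem keeps its original constant, and the other two become a single statement with a single proof.

**Keywords:** feasibility problem; Fejér monotonicity; metric space; remotest set control

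**MSC:** 47H09; 47H10; 47J25

## 1. Introduction

Given closed convex subsets $C_\alpha$, $\alpha\in\mathcal A$, of a Hilbert space, the convex feasibility problem asks for a point lying in all of them. Projection methods for this problem have a long history [1–5]. They rely on the inequality
$$\|z-P_\alpha(x)\|^2\le\|z-x\|^2-\|x-P_\alpha(x)\|^2,\quad z\in C_\alpha,$$
for the nearest point projection $P_\alpha$ onto $C_\alpha$. One of the oldest methods projects the current point onto the set farthest from it. Bregman [3] proved its weak convergence for arbitrary families with a common point, provided that a farthest set always exists. Recent variants are studied in [6,7].

Zaslavski [8] considered an approximate form of this method in a metric space. Under each of the descent assumptions (A1)–(A3) recalled below, he bounded the number of iterates that fail to be approximate solutions. Computational errors were treated later in [9].

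The shortest earlier argument known to us adds the descent inequalities along the trajectory; see [6] (formula (3)) and [7] (Lemma 15). To obtain a count, one truncates the trajectory, telescopes, discards the terms coming from short steps, and removes the truncation. This is done three times in [8], once for each assumption.

In the present paper, we simplify this in two ways. First, the summation is replaced by the fact that a nonincreasing sequence of nonnegative integers starting below $Q$ drops fewer than $Q$ times. Second, we count the steps at which the selected set is far away. This one count gives all the conclusions under both (A2) and (A3), so Theorem 2 of [8] needs no proof of its own.

The ingredients are not new. The descent inequality is the one used in all the proofs just mentioned, and a decreasing integer is the standard device for proving that a program terminates [10]. Assumption (A2) is a uniform version of strong quasi-nonexpansiveness [11,12], and our proof of (5) is essentially that of [13] (Lemma 4.2). Inequality (6) is standard and is implicit in the proof of Theorem 3 of [8]. Our contribution is the shorter route through these facts. For Theorem 1 alone, the gain over a tightly written summation proof is modest; it is larger for the three theorems together. No cited result is used in the proofs.

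## 2. Preliminaries and the First Main Result

Throughout, $(X,\rho)$ is a metric space and $\theta\in X$ is fixed. We write $B(\theta,R)$ for the closed ball of radius $R$, $\rho(x,D)$ for the distance from $x$ to a set $D$, $\mathrm{Card}$ for cardinality, and $\lfloor\cdot\rfloor$ for the integer part. The index $t$ runs over the nonnegative integers.

Let $\mathcal A$ be a nonempty set. For $\alpha\in\mathcal A$, let $C_\alpha\subset X$ be closed and let $P_\alpha:X\to C_\alpha$ fix every point of $C_\alpha$. We suppose that there is a point
$$\widehat z\in C:=\bigcap_{\alpha\in\mathcal A}C_\alpha .$$

Given positive numbers $\Delta_i\to0$, the algorithm of [8] runs as follows.

**Initialization:** take $x_0\in X$.

**Iterative step:** put $x_{t+1}=P_{\alpha(t)}(x_t)$, where $\alpha(t)\in\mathcal A$ is selected so that
$$r_t\le s_t+\Delta_{t+1}.\tag{1}$$
Here
$$r_t=\sup_{\alpha\in\mathcal A}\rho(x_t,P_\alpha(x_t)),\qquad s_t=\rho(x_t,x_{t+1}).$$

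Any sequence obtained in this way is called a *trajectory*, and we put $d_t=\rho(\widehat z,x_t)$. Fix numbers $M,\epsilon$ and an integer $n_0\ge1$ with
$$M>\max\{1,\rho(\theta,\widehat z)\},\qquad \epsilon\in(0,1),\qquad \Delta_i\le\epsilon/2\ \text{ for } i\ge n_0.\tag{2}$$

The first descent assumption is the following.

**(A1)** For some $\bar c\in(0,1]$ and all $\alpha\in\mathcal A$, $z\in C_\alpha$, $x\in X$,
$$\rho(z,P_\alpha(x))^2\le\rho(z,x)^2-\bar c\,\rho(x,P_\alpha(x))^2 .$$

The next result contains Theorem 1 of [8], where $\bar c<1$ and the bounds in (b) and (d) are not strict. (The index $i+1$ printed there in (1) is a misprint for $t+1$.)

**Theorem 1.** *Suppose that (A1) and (2) hold, and let $Q\ge16M^2\bar c^{-1}\epsilon^{-2}$ be an integer. Every trajectory with $\rho(x_0,\theta)\le M$ has the following properties:*

*(a) $\rho(x_t,\theta)\le3M$ for all $t$;*

*(b) $\mathrm{Card}\{t:s_t\ge\epsilon/2\}<Q$;*

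*(c) if $t\ge n_0$ and $s_t\le\epsilon/2$, then $r_t\le\epsilon$;*

*(d) $\mathrm{Card}\{t:r_t>\epsilon\}<Q+n_0$.*

**Proof.** By (A1), $d_{t+1}^2\le d_t^2-\bar c\,s_t^2$. Hence $d_t\le d_0<2M$, which gives (a). By the same inequality, the nonnegative integer
$$\left\lfloor \frac{4d_t^2}{\bar c\,\epsilon^2}\right\rfloor\tag{3}$$
never increases, and it drops whenever $s_t\ge\epsilon/2$. It starts below $Q$, so (b) holds.

For $t\ge n_0$, (1) and (2) give $r_t\le s_t+\epsilon/2$, which proves (c). Thus $r_t>\epsilon$ forces $t<n_0$ or $s_t>\epsilon/2$, and (d) follows from (b). Theorem 1 is proved. □

**Example 1.** The bound in (b) is attained when $\bar c=1$. Take $X=\ell^2$ with unit vectors $e_i$, the sets $C_i=\{x:\langle x,e_i\rangle=0\}$, $i\ge1$, and the orthogonal projections onto them. Then (A1) holds with $\bar c=1$. Let $Q$ be the least integer that is at least $16M^2\epsilon^{-2}$, and put
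$$x_0=\tfrac{\epsilon}{2}(e_1+\dots+e_{Q-1}),\qquad\theta=x_0/2,\qquad\widehat z=0 .$$
Since $\|x_0\|<2M$, both $x_0$ and $\widehat z$ are at distance less than $M$ from $\theta$. The choice $\alpha(t)=t+1$ gives $s_t=r_t=\epsilon/2$ for $t<Q-1$, and $s_t=r_t=0$ afterwards.

## 3. The Second Main Result

We keep the setting of Section 2. The other two assumptions of [8] are as follows. (In (A2), we correct a misprinted $\epsilon$ to $\gamma$.)

**(A2)** For all $R,\gamma>0$ there is $\delta>0$ such that
$$\rho(z,P_\alpha(x))\le\rho(z,x)-\delta\tag{4}$$
whenever $\alpha\in\mathcal A$, $z\in C_\alpha\cap B(\theta,R)$, $x\in B(\theta,R)$ and $\rho(x,P_\alpha(x))\ge\gamma$.

**(A3)** The same statement holds with the last condition replaced by $\rho(x,C_\alpha)\ge\gamma$.

The next result contains both Theorem 2 and Theorem 3 of [8].

**Theorem 2.** *Suppose that (2) holds, together with (A2) or (A3). Let $\delta$ be given by that assumption for $R=3M$ and $\gamma=\epsilon/4$, and let $Q\ge2M/\delta$ be an integer. Every trajectory with $\rho(x_0,\theta)\le M$ has properties (a)–(d), and also:*

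*(e) $\mathrm{Card}\{t:\rho(x_t,C_{\alpha(t)})\ge\epsilon/4\}<Q$;*

*(f) if $t\ge n_0$ and $\rho(x_t,C_{\alpha(t)})\le\epsilon/4$, then $r_t\le\epsilon$.*

**Proof.** Since $\rho(x,C_\alpha)\le\rho(x,P_\alpha(x))$, (A2) implies (A3) with the same $\delta$. So we may assume (A3). Then
$$\rho(z,P_\alpha(x))\le\rho(z,x),\qquad z\in C_\alpha,\ x\in X.\tag{5}$$
Indeed, this is an equality if $x\in C_\alpha$. Otherwise $\gamma=\rho(x,C_\alpha)$ is positive because $C_\alpha$ is closed, and (A3) applies with $R$ large.

By (5), $d_{t+1}\le d_t\le d_0<2M$, which gives (a). The nonnegative integer $\lfloor d_t/\delta\rfloor$ therefore starts below $Q$ and never increases. Since $\widehat z,x_t\in B(\theta,3M)$, (4) shows that it drops whenever $\rho(x_t,C_{\alpha(t)})\ge\epsilon/4$. This proves (e).

For $z\in C_{\alpha(t)}$, (5) gives $s_t\le\rho(x_t,z)+\rho(z,x_{t+1})\le2\rho(x_t,z)$. Hence
$$s_t\le2\rho(x_t,C_{\alpha(t)}),\tag{6}$$
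and (e) implies (b). The last paragraph of the proof of Theorem 1 uses only (1), (2) and (b), so it gives (c) and (d) here too. Finally, (f) follows from (6) and (c). Theorem 2 is proved. □

The family has the *bounded regularity property* (BRP) [5,8] if, for all $R,\epsilon>0$, there is $\sigma>0$ such that every $x\in B(\theta,R)$ with $\sup_\alpha\rho(x,C_\alpha)\le\sigma$ satisfies $\rho(x,C)\le\epsilon$.

The following consequence contains Propositions 1–3 of [8]. Its proof is the usual combination of regularity with Fejér monotonicity; compare [14] (Theorem 4.1).

**Proposition 1.** *Suppose that (BRP) and one of (A1)–(A3) hold, and let $M,\epsilon$ be as in (2). There is an integer $N$ such that every trajectory with $\rho(x_0,\theta)\le M$ satisfies $\rho(x_t,C)\le\epsilon$ for all $t\ge N$. In particular, at most $N$ of its iterates violate this inequality, and $\rho(x_t,C)\to0$.*

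**Proof.** Take $\sigma\in(0,1)$ from (BRP) for $3M$ and $\epsilon$. Apply Theorem 1 or Theorem 2 with $\sigma$ in place of $\epsilon$, and put $N=Q+n_0$ for the corresponding $Q$ and $n_0$. By (d), some $k<N$ has $r_k\le\sigma$. Then $\rho(x_k,C)\le\epsilon$ by (a) and (BRP).

Inequality (5) holds under each of the three assumptions, so $\rho(x_t,C)$ is nonincreasing. This gives the bound for $t\ge N$. Since $\epsilon\in(0,1)$ is arbitrary, the limit follows. Proposition 1 is proved. □

## 4. Conclusions

The three theorems of [8] follow from bounding the number of drops of one nonnegative integer. Under (A1) this integer is (3), and under (A2) or (A3) it is $\lfloor d_t/\delta\rfloor$. No hypothesis has been added and no conclusion weakened. The selection rule (1) plays no part in the count and serves only to turn a short step into an approximate solution.
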